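\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pdim}{\operatorname{Pdim}}
\newcommand{\one}{\mathbf 1}

\title{Short Hardness Proofs for Data-Driven Configuration of Cutting Planes, Linkage Clustering, and the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the best configuration of an algorithm on a given sample can be
computationally hard. Sharma recently proved this for the multipliers of one
Chv\'atal--Gomory cut, the exponent of power-mean linkage, and the Lasso
penalty. We give short, self-contained proofs of all three theorems at full
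strength. For cutting planes, two gadgets and one local implication suffice.
For linkage, a metric with linearly many points makes the algorithm insert
points in a fixed order, and one use of the intermediate value theorem
supplies the exponent. For the Lasso, an explicit formula for the penalty and
a duplication of the features replace the analysis of the regularization
path. The Lasso reduction needs only two validation examples, which answers
a question left open by Sharma.
\end{abstract}

\section{Introduction}
Data-driven algorithm design tunes an algorithm on sample inputs from its
intended application \cite{GR,Balcan}. If $f_\theta(x)$ is the loss of
configuration $\theta$ on input $x$, then empirical risk minimization (ERM)
on a list of inputs $x_1,\dots,x_N$ is the problem
\[
 \min_{\theta\in\Theta}\ \frac1N\sum_{i=1}^N f_\theta(x_i).
\]
The pseudodimension $\Pdim$ of the family $\{f_\theta\}$ controls how large
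the sample must be. Sharma \cite{Sharma} showed that the minimization itself
is NP-hard for several standard algorithms.

\paragraph{What a reduction has to establish.}
Completeness asks for one good configuration for each solution of the source
problem. Soundness asks that every configuration of zero loss yield a
solution. For linkage and the Lasso, the proofs in \cite{Sharma} describe how
an exponentially long sequence of outputs evolves with the parameter. We
avoid that description. For completeness, we start from the desired solution
and solve one equation for the parameter. For soundness, we use only
monotonicity, of power means in one case and of subgradients in the other.

\paragraph{Main results.}
The paper \cite{Sharma} leads with three hardness theorems, numbered 2.1,
3.1, and 4.4 there. We prove all three, each with better parameters.
\begin{enumerate}[label=\textbf{R\arabic*.},itemsep=3pt]
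\item \textbf{One aggregated cut.} Zero-loss tuning of shared multipliers is
NP-complete and has a constant additive gap. The coefficients are at most
five (Theorem~\ref{thm:cg}).
\item \textbf{One linkage exponent.} Realizing a prescribed root split is
NP-hard. The number of points is linear in the size of the formula
(Theorem~\ref{thm:link}).
\item \textbf{One Lasso penalty.} Attaining zero validation error is
NP-complete, with two validation examples and $\lambda\in[2,10]$
(Theorem~\ref{thm:lasso}).
\end{enumerate}
The first proof streamlines Sharma's reduction. The other two use new
constructions and account for most of the savings (Table~\ref{tab}).
No lemma of \cite{Sharma} is assumed. We do not treat that paper's further
results, such as those on gradient descent and smoothed inputs.

\begin{table}[htbp]\centering\small
\caption{Ingredients of the earlier proofs and of the present ones.}\label{tab}
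\begin{tabularx}{\linewidth}{@{}lXX@{}}\toprule
\textbf{Problem} & \textbf{Proof in \cite{Sharma}} & \textbf{Proof here}\\\midrule
Cuts & Four gadgets, an enumeration of rounded coefficients, and a charging
argument for bounded-occurrence formulas.
& Two gadgets and one implication per clause, with no occurrence bound.\\[3pt]
Linkage & Quadratic-size padding and cleanup clusters, two guards, numerical
derivative bounds for nested roots, and separate score estimates for each phase.
& Six auxiliary points, one scheduling lemma, and the intermediate value theorem.\\[3pt]
Lasso & The Mairal--Yu maximal-path theorem, a bound on the last kink, a count
of antipodal signs, and an induction on dual paths.
& One matrix identity and the monotonicity of the subgradient of $|\cdot|$.\\\bottomrule
\end{tabularx}
\end{table}

Sections~\ref{sec:cg}--\ref{sec:lasso} give the models, statements, and proof
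ideas. The three appendices contain the complete proofs and can be read
independently of one another.

\section{Hardness of tuning one cutting plane}\label{sec:cg}
\paragraph{Shared multipliers and the solver model.}
Consider integer programs (IPs) with nonnegative variables $z$ and $m$ rows
$Az\le b$. A vector $u\in[0,1]^m$, common to all training IPs, adds the
Chv\'atal--Gomory (CG) cut $\lfloor u^\top A\rfloor z\le\lfloor u^\top b\rfloor$
at the root. Branch-and-bound then runs with a fixed polynomial-time LP
solver, without presolve or other cuts. Variable bounds carry no multipliers.
The \emph{excess tree size} is the number of nodes other than the root. The
\emph{remaining gap} is the integrality gap after the cut divided by the gap
before it.

Call an IP \emph{small} if it has two binary variables $x,y$, maximizes $x$ or
$-x$, has at most three rows $a_tx\le b_t$ with integers $|a_t|,|b_t|\le8$,
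and has $y\le0$ in every other row. We take $m\ge4$, so the dummy variable $y$
is zero already in the LP. The gadget class of \cite{Sharma} consists of small
IPs and includes the $m$ programs $P(\{t\})$ that maximize $x$ subject to
$2x\le1$ in row $t$.

\begin{theorem}[One aggregated CG cut]\label{thm:cg}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item It is NP-complete to decide whether some $u$ gives every training IP a
one-node tree. A \textsc{3-SAT} formula with $T$ variables and $M$ clauses
reduces to $3T+M$ small IPs with $m=2T$ and coefficients of magnitude at most
five. For these IPs, a one-node tree is equivalent to zero remaining gap.
\item Unless $\mathsf P=\mathsf{NP}$, neither the minimum average excess tree
size nor the minimum average remaining gap can be approximated in polynomial
time within any finite factor, or within additive error $1/400$.
\item On any class of small IPs containing all $P(\{t\})$, the tree-size loss
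has $m\le\Pdim\le O(m)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof idea; see Appendix~\ref{app:cg}]
Each literal has a multiplier, and small means true. The row $5x\ge3$ excludes
the values in $(1/5,1/3]$. Copies of the row $2x\le1$ confine a sum of
multipliers to $[1/2,1)$. The lower end of this window keeps complementary
literals from both being small. The upper end forces a small literal in each
clause.
\end{proof}
The corresponding bounds in \cite{Sharma} are $5T+M$ programs, coefficients at
most eight, and $\Pdim=O(m\log m)$. Listing each of our $2T$ unary programs
twice gives exactly $5T+M$.

\section{Power-mean linkage and prescribed root splits}\label{sec:link}
Write $M_\alpha(t_1,\dots,t_q)=(\frac1q\sum_i t_i^\alpha)^{1/\alpha}$ for the
power mean of positive numbers, extended by limits to
$\alpha\in\{0,\pm\infty\}$. On a finite metric space with distance $\delta$,
the score $D_\alpha(U,V)$ of two disjoint clusters is the power mean of the
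$|U||V|$ distances between them. Power-mean linkage starts from singletons and
repeatedly merges a pair of least score. Its \emph{root split} is the
bipartition formed by the last two clusters.

\begin{theorem}[Prescribed root split]\label{thm:link}
Fix any tie-breaking rule. Given a rational metric and a bipartition
$L\mid R$, it is NP-hard to decide whether some
$\alpha\in\mathbb R\cup\{\pm\infty\}$ has root split $L\mid R$. A CNF formula
with $n$ variables and $m$ clauses reduces to $2n+m+6$ points whose pairwise
distances lie in $[1,2]$ and have $O(n+\log(n+m))$ bits.
\end{theorem}
\begin{proof}[Proof idea; see Appendix~\ref{app:link}]
Each point has its own narrow band of distances to earlier points, so the
points join three growing clusters in a fixed order. Two of the clusters
divide the literals by greedy load balancing, with weights that halve from one
variable to the next. Given an assignment, choose $\alpha$ so that its final
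loads are equal. The greedy rule then produces that assignment. A clause point
with no true literal joins the third cluster and spoils the split.
\end{proof}
The reduction in \cite{Sharma} uses $O((n+m)^2)$ points. As there, we make no
claim of membership in NP.

\section{Scalar Lasso tuning with two validation examples}\label{sec:lasso}
For $X$ of full column rank and $\lambda>0$, let $\widehat w(\lambda)$ be the
unique minimizer of $\frac12\|Xw-y\|_2^2+\lambda\|w\|_1$. The problem
\textsc{Signed Partition} asks, for integers $d_1,\dots,d_r,T$, whether
$\sum_jd_j\sigma_j=T$ has a solution $\sigma\in\{\pm1\}^r$. It contains the
NP-complete problem \textsc{Partition} \cite{Karp}.

\begin{theorem}[Zero validation error]\label{thm:lasso}
Given rational $X,y,X_{\rm val},y_{\rm val}$ and
$0<\lambda_{\rm lo}<\lambda_{\rm hi}$, with $X$ of full column rank, it is
NP-complete to decide whether
\[
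 \|X_{\rm val}\widehat w(\lambda)-y_{\rm val}\|_2^2=0
 \quad\text{for some }\lambda\in[\lambda_{\rm lo},\lambda_{\rm hi}].
\]
There is a polynomial-time many-one reduction from \textsc{Signed Partition}
with $2r+2$ variables, $2r+2$ training observations, two validation
observations, and the interval $[2,10]$. The training pair $(X,y)$ depends
only on $r$ and has $O(r)$-bit entries.
\end{theorem}
\begin{proof}[Proof idea; see Appendix~\ref{app:lasso}]
For a suitable triangular design, a penalty that produces the sign vector
$\sigma$ is given by $1/\lambda=\sum_j(4j-2)10^{-j}\sigma_j$. We duplicate each
feature and add an observation asking its two coefficients to differ by a
small $\delta>0$. At a Lasso optimum they never differ by more, and equality
forces their common subgradient to be $\pm1$. One validation example therefore
makes all subgradients Boolean, and a second tests the partition equation.
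\end{proof}
The reduction in \cite{Sharma} has $2r+3$ variables and training observations
and $r+3$ validation observations. To match these counts exactly, append an
independent variable with one observation of response zero, and repeat a
validation example. Hardness with a fixed number of validation examples is
listed as open in \cite[Section~4]{Sharma}.

\section{Related work}
\paragraph{Hardness of configuration.}
The three hardness theorems are due to Sharma \cite{Sharma}, whose proofs are
the only earlier ones we know. We keep several of their ideas. For cuts, whose
model comes from Balcan, Prasad, Sandholm, and Vitercik \cite{BPSV}, we keep the
one-variable gadget shapes, one multiplier per literal, and the hyperplane
count. For linkage, we keep clause points that defect to a sentinel cluster,
and a guard point that restricts the exponent. For the Lasso, we keep the
source problem and the use of a validation example to read a linear function
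of the subgradient. In a related setting, Sugishita and Carvalho \cite{SC}
proved that bilevel linear programming is NP-complete with one upper-level
variable.

\paragraph{Exponentially many outputs from one parameter.}
Splitting pairs of points between two clusters, under the control of rapidly
decreasing offsets, goes back to the pseudodimension lower bound of Balcan,
Nagarajan, Vitercik, and White \cite{BNVW}. This mechanism underlies both
Sharma's construction and ours. The changes here are the distance bands and
the choice of exponent by balancing the final loads.

Exponential regularization paths were constructed by G\"artner, Jaggi, and
Maria \cite{GJM} for support vector machines and by Mairal and Yu \cite{MY} for
the Lasso. Up to signs, ordering, and the choice of column scales, our matrix
$Z$ is the matrix of \cite{MY}. We use none of their results about its path.

\section{Research directions}
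\paragraph{Is one validation example enough?}
Our first validation residual has a fixed sign, which lets it enforce many
conditions together. The second changes sign, so the two cannot simply be added.

\paragraph{Is exponential precision necessary?}
Our linkage and Lasso instances, like those of \cite{Sharma}, contain
exponentially separated numbers. The proofs do not address entries of
logarithmic bit length.

\appendix

\section{Full proof for one aggregated cut}\label{app:cg}
\subsection{Two gadgets}
For a nonempty set $S$ of at most three rows and a single row $t$, define the
small IPs
\[
 P(S):\ \max x\ \text{ with }2x\le1\text{ in each row of }S,\qquad
 Q(t):\ \max(-x)\ \text{ with }{-5x}\le-3\text{ in row }t.
\]
Say that $u$ \emph{closes} a gadget if its LP optimum after the cut is
integral. Both losses are then zero. Otherwise, branching on $x$ gives one
integral and one infeasible child, so the excess tree size is two.

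Put $s=\sum_{t\in S}u_t$. The two cuts read
$\lfloor2s\rfloor x\le\lfloor s\rfloor$ and
$\lceil5u_t\rceil x\ge\lceil3u_t\rceil$, and the integer optima are $x=0$ and
$x=1$. Hence
\begin{equation}\label{eq:close}
 u\text{ closes }P(S)\iff \tfrac12\le s<1,\qquad
 u\text{ closes }Q(t)\iff\lceil5u_t\rceil=\lceil3u_t\rceil>0.
\end{equation}
In particular, $Q(t)$ is not closed when $u_t\in(1/5,1/3]$. A cut that does not
close $P(S)$ moves the optimum from $1/2$ to no less than $1/3$, since
$\lfloor2s\rfloor\le3\lfloor s\rfloor$ for $s\ge1$. A cut that does not close
$Q(t)$ moves it from $3/5$ to no more than $4/5$, since $\lceil5u_t\rceil\le5$.
So an unclosed gadget has remaining gap at least $1/2$.

\subsection{Reduction and consequences}
Let $\varphi$ have three distinct literals in each clause. Index the $m=2T$
rows by the literals. The training IPs are $Q(\ell)$ for each literal,
$P(\{\ell,\bar\ell\})$ for each complementary pair, and $P(C)$ for each clause.
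The \emph{block} of a clause $C$ is the list of ten programs consisting of
$P(C)$ and of $Q(\ell),Q(\bar\ell),P(\{\ell,\bar\ell\})$ for $\ell\in C$. For
$u\in[0,1]^m$, let $\tau_u$ be the assignment that makes a variable $v$ true
exactly when $u_v<1/3$.

\begin{lemma}[Clause blocks]\label{lem:block}
If $\varphi$ is satisfiable, some $u$ closes every training IP. If $u$ closes
the block of $C$, then $\tau_u$ satisfies $C$.
\end{lemma}
\begin{proof}
Give true literals the multiplier $1/5$ and false literals $3/8$. Both values
close $Q$. Complementary pairs sum to $23/40$, and satisfied clauses sum to
between $3/5$ and $19/20$. By \eqref{eq:close}, every program is closed.

If $u$ closes the block of $C$, then $P(C)$ gives some $\ell\in C$ with
$u_\ell<1/3$. In turn, $Q(\ell)$ gives $u_\ell\le1/5$, $P(\{\ell,\bar\ell\})$
gives $u_{\bar\ell}\ge3/10$, and $Q(\bar\ell)$ gives $u_{\bar\ell}>1/3$. Thus
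$\tau_u$ makes $\ell$ true, whether $\ell$ is positive or negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cg}]
(i) Lemma~\ref{lem:block} proves NP-hardness. For membership in NP, guess the
integer coefficients of all the cuts. They have polynomial length. The vectors
$u$ producing them are described by weak and strict linear inequalities, whose
feasibility is checked by maximizing a common slack in the strict ones. Then
solve each root LP.

(ii) Both losses are computable at any rational $u$, so it suffices to consider
approximating the optimal value. A finite factor would distinguish zero from
nonzero. For the additive bound, we use H\aa stad's theorem \cite{Hastad}: for
every $\epsilon<1/8$, it is NP-hard to distinguish satisfiable formulas with
exactly three literals per clause from those in which every assignment
falsifies at least an $\epsilon$ fraction of the clauses. Take $\epsilon=1/9$
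and let the training list be the concatenation of all $M$ blocks. In the first
case the optimum is zero. In the second, Lemma~\ref{lem:block} shows that every
$u$ leaves at least $M/9$ of the $10M$ programs unclosed. Both average losses
are then at least $1/180>2/400$.

(iii) The vectors $u\in\{0,1/2\}^m$ shatter the programs $P(\{t\})$. For the
upper bound, the loss of a small IP is determined by the floors of
$\sum_ta_tu_t$ and $\sum_tb_tu_t$. These sums lie in $[-24,24]$, so the signs of
$98$ affine functions of $u$ determine the loss. By the standard face count for
hyperplane arrangements, $K\ge m$ affine functions on $\mathbb R^m$ have at most
$\sum_{i\le m}2^i\binom Ki\le(2eK/m)^m$ sign vectors. Shattering $N\ge m$
programs therefore requires $2^{N/m}\le196e\,N/m$, so $N=O(m)$.
\end{proof}

\section{Full proof for power-mean linkage}\label{app:link}
We use three standard properties of $M_\alpha$. It lies between the least and
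greatest entries. It is homogeneous of degree one. It is increasing in
$\alpha\in[-\infty,\infty]$, strictly so unless all entries are equal.

\subsection{Points and distances}
Let the formula have variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$.
There are $N=2n+m+6$ points, listed in the order
\[
 (v_1,\dots,v_N)=(a,\,b,\,r,\ \ a',\,r',\,b',\ \
 x_1,\,\bar x_1,\dots,x_n,\,\bar x_n,\ \ z_1,\dots,z_m).
\]
The target split has $R=\{r,r'\}$, with all other points in $L$. Put
$\eta=N^{-6}$, $c_i=1+4i\eta$, and $\varepsilon_j=2^{-j}\eta^2/3$, and define
weights
\[
 \omega(a)=1-\eta,\quad\omega(a')=1+\eta,\quad
 \omega(b')=1+\varepsilon_0,\quad\omega(x_j)=1+\varepsilon_j,\quad
 \omega(b)=\omega(\bar x_j)=1.
\]
The following pairs are \emph{near}. A near pair whose later point is $v_i$ has
distance $c_i$ times the listed \emph{factor}.
\begin{center}\small
\begin{tabular}{@{}lll@{}}\toprule
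Later point & Earlier point $v$ & Factor\\\midrule
$a',\ r',\ b'$ & $a,\ r,\ b$, respectively & $1$\\
$r'$ & $a,a'$ & $\omega(v)$\\
$x_k$ or $\bar x_k$ & $a,a',b,b'$, and $x_j,\bar x_j$ for $j<k$ & $\omega(v)$\\
$z_t$ & the literals of $C_t$ & $1-\eta$\\
$z_t$ & all other literals, $a,a'$, and $z_s$ for $s<t$ & $1$\\
$z_t$ & $r,r'$ & $1-\eta^2$\\\bottomrule
\end{tabular}
\end{center}
All other pairs are \emph{far}. Far pairs have distance $1+N^{-2}$, except that
$\delta(a,r)=\delta(b,r)=2$.

Every factor lies in $[1-\eta,1+\eta]$, and $c_i<2$. So a near distance with
later point $v_i$ lies in the \emph{band} $I_i=(c_i-2\eta,c_i+2\eta)$. The bands
are disjoint and increase with $i$. Since $4N+2\le N^2$, they all lie in
$(1,1+N^{-4})$, below every far distance. All distances are in $[1,2]$, which
implies the triangle inequality. They have $O(n+\log N)$ bits and are
computable in polynomial time.

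\subsection{The merge order}
\begin{lemma}[Guard]\label{lem:guard}
For every $\alpha$, the first merge joins $a'$ to $a$. The second joins $r'$ to
$r$ if $\alpha>1$, to $\{a,a'\}$ if $\alpha<1$, and to one of the two if
$\alpha=1$.
\end{lemma}
\begin{proof}
The only distance in $I_4$ is $\delta(a,a')$. The only distances in $I_5$ join
$r'$ to $r,a,a'$, and all remaining distances lie above $I_5$. The second merge
therefore compares $c_5$ with $c_5M_\alpha(1-\eta,1+\eta)$. This mean is strictly
increasing in $\alpha$ and equals one at $\alpha=1$.
\end{proof}

Say that $v_i$ is \emph{next} if $v_i,\dots,v_N$ are singletons and the earlier
points form three clusters, containing $a$, $b$, and $r$ respectively. One of
these three clusters is \emph{open} if all its points are near $v_i$.

\begin{lemma}[Insertion in order]\label{lem:order}
Let $\alpha\ge1$. If $v_i$ is next and some cluster is open, then the next merge
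joins $v_i$ to an open cluster over which the power mean of its factors is least.
\end{lemma}
\begin{proof}
Joining $v_i$ to an open cluster has score $c_i$ times that power mean, and this
score lies in $I_i$. A merge involving a singleton $v_j$ with $j>i$ has all its
distances above $I_i$. Any other merge $(U,V)$ has a far pair across it, because
$a,b,r$ are mutually far. As $|U||V|<N^2$, its score is
$D_\alpha(U,V)\ge D_1(U,V)>1+N^{-4}$, again above $I_i$.
\end{proof}

Write $A$ and $B$ for the current clusters containing $a$ and $b$. Suppose the
second merge joins $r'$ to $r$, forming $R$. Then $\alpha\ge1$ by
Lemma~\ref{lem:guard}. Reading the open clusters from the table, we obtain the
following run from Lemma~\ref{lem:order}. Ties may go either way.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The point $b'$ joins $B$, the only open cluster.
\item For $k=1,\dots,n$, the literal $x_k$ joins whichever of $A,B$ has the
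smaller power mean of weights $\omega$. Then $\bar x_k$, which is far from
$x_k$, joins the other.
\item For $t=1,\dots,m$, provided all earlier clause points joined $A$, the
clusters open to $z_t$ are $A$ and $R$. Let $\mu_t$ be the power mean of its
factors over $A$. It joins $A$ if $\mu_t<1-\eta^2$, and $R$ if $\mu_t>1-\eta^2$.
\end{enumerate}

\subsection{Soundness and completeness}
\begin{proof}[Proof of Theorem~\ref{thm:link}]
\emph{Soundness.} Suppose some $\alpha$ has root split $L\mid R$. No merge
before the last can mix $L$ and $R$. So $r'$ joins $r$, the run follows
(a)--(c), and every $z_t$ joins $A$. By (b), declaring the literals in $A$ true
defines an assignment. If it falsified $C_t$, then all factors of $z_t$ over $A$
would equal one, and $z_t$ would join $R$. Hence it satisfies the formula.

\medskip\noindent\emph{Completeness.} Fix a satisfying assignment. Let
$\sigma_j=1$ if $x_j$ is true and $\sigma_j=-1$ otherwise, and put
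$\sigma_0=-1$. Define
\[
 h_j(\alpha)=(1+\varepsilon_j)^\alpha-1,\qquad
 F(\alpha)=(1-\eta)^\alpha+(1+\eta)^\alpha-2+\sum_{j=0}^n\sigma_jh_j(\alpha).
\]
For $\alpha\in[1,2]$, convexity of $t\mapsto(1+t)^\alpha-1$ gives
$0<h_{j+1}\le h_j/2$. Therefore, for $0\le k\le n$,
\begin{equation}\label{eq:tail}
 \sum_{j=k}^n\sigma_jh_j(\alpha)\quad
 \text{has sign $\sigma_k$ and absolute value less than $2h_k(\alpha)$.}
\end{equation}
With $k=0$, this gives $F(1)<0$ and
$F(2)>2\eta^2-2h_0(2)>2\eta^2-6\varepsilon_0=0$. Choose $\alpha\in(1,2)$ with
$F(\alpha)=0$. By Lemma~\ref{lem:guard}, the run follows (a)--(c).

We show by induction that $A$ receives exactly the true literals. Suppose this
holds for the variables before $x_k$. When $x_k$ is next, $|A|=|B|$ and
\[
 \sum_{v\in A}\omega(v)^\alpha-\sum_{v\in B}\omega(v)^\alpha
 =F(\alpha)-\sum_{j=k}^n\sigma_jh_j(\alpha).
\]
By \eqref{eq:tail}, this has sign $-\sigma_k$. So $x_k$ joins $A$ if it is true
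and $B$ if it is false.

Each $z_t$ now has a factor $1-\eta$ over $A$ and no factor above one. Since
$\alpha\le2$, $|A|\le N$, and $2\eta<1/N$,
\[
 \mu_t^2\le1-\frac{1-(1-\eta)^2}{N}\le1-\frac\eta N<1-2\eta^2<(1-\eta^2)^2.
\]
Thus every $z_t$ joins $A$, and the clusters $A,B,R$ remain. All distances
between $A$ and $B$ are at most $1+N^{-2}$. Each of $A,B$ has a point at
distance $2$ from $r$, so its score with $R$ satisfies
$D_\alpha\ge D_1>1+N^{-2}$. Hence $A$ merges with $B$, and the root split is
$L\mid R$.
\end{proof}

\section{Full proof for scalar Lasso validation}\label{app:lasso}
We use the standard optimality condition for a convex function. A vector $w$
equals $\widehat w(\lambda)$ exactly when
\begin{equation}\label{eq:kkt}
 X^\top(y-Xw)=\lambda g\quad\text{for some }g\in\partial\|w\|_1.
\end{equation}
Here $g\in\partial\|w\|_1$ means that $|g_j|\le1$ for all $j$ and
$g_j=\operatorname{sign}(w_j)$ whenever $w_j\ne0$.

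Put $k=r+1$ and $d=(d_1,\dots,d_r,-T)$. Negating $\sigma$ preserves the equation
$d^\top\sigma=0$. So the \textsc{Signed Partition} instance is solvable exactly
when $d^\top\sigma=0$ for some $\sigma\in\{\pm1\}^k$, and we may then take
$\sigma_1=1$.

\subsection{An explicit penalty for each sign vector}
Let $K$ be the $k\times k$ lower-triangular matrix with ones on the diagonal and
twos below it. Set
\[
 D=\operatorname{diag}(10^{-1},\dots,10^{-k}),\qquad
 Z=K^{-1}D^{-1},\qquad z=K^{-1}\one,\qquad\delta=10^{-2k}.
\]
The entries of $K^{-1}$ below its unit diagonal are $2(-1)^{i-j}$, so all these
numbers have $O(k)$ bits.

\begin{lemma}[Sign encoding]\label{lem:sign}
For every $\sigma\in\{\pm1\}^k$ with $\sigma_1=1$, there are $\lambda\in[2,10]$
and $s\in\mathbb R^k$ such that $Z^\top(z-Zs)=\lambda\sigma$ and
$\sigma_is_i>\delta$ for all $i$.
\end{lemma}
\begin{proof}
Take
\[
 \frac1\lambda=\sum_{j=1}^k(4j-2)\,10^{-j}\sigma_j,\qquad
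 s=D(\one-\lambda KK^\top D\sigma).
\]
We have $\sum_{h\ge1}4h\,10^{-h}=40/81<1/2$. The first term of $1/\lambda$ is
$0.2$, and the others total less than $0.5-0.4=0.1$ in absolute value. Thus
$\lambda\in[2,10]$. Next, $z-Zs=\lambda K^\top D\sigma$, which gives
$Z^\top(z-Zs)=\lambda\sigma$. Finally, $(KK^\top)_{ij}=4\min\{i,j\}-2$ for
$i\ne j$, and $(KK^\top)_{ii}=4i-3$. In
$1/\lambda-(KK^\top D\sigma)_i$ the terms with $j<i$ cancel, leaving
\[
 s_i=\lambda\,10^{-2i}\Bigl(\sigma_i+\sum_{h=1}^{k-i}4h\,10^{-h}\sigma_{i+h}\Bigr).
\]
Hence $\sigma_is_i>\lambda10^{-2i}/2\ge\delta$.
\end{proof}

\subsection{Duplicated features and the reduction}
\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Use the training pair
\[
 X=\begin{pmatrix}Z&Z\\I&-I\end{pmatrix},\qquad
 y=\begin{pmatrix}z\\\delta\one\end{pmatrix}.
\]
The $2k\times2k$ matrix $X$ is invertible because $Z$ is. Write a coefficient
vector as $(w,w')\in\mathbb R^k\times\mathbb R^k$, and put
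\[
 \rho=Z^\top\bigl(z-Z(w+w')\bigr),\qquad e=\delta\one-(w-w').
\]
Condition \eqref{eq:kkt} becomes
\begin{equation}\label{eq:twin}
 \rho+e=\lambda g,\qquad\rho-e=\lambda g',\qquad
 g\in\partial\|w\|_1,\quad g'\in\partial\|w'\|_1.
\end{equation}
The first validation example has features $(\one,-\one)$ and response $k\delta$.
The second has features $(Z^\top Zd,\,Z^\top Zd)$ and response $d^\top Z^\top z$.
All data are computable in polynomial time, and the validation loss is
\[
 (\one^\top e)^2+(d^\top\rho)^2.
\]

\noindent\emph{Soundness.} Suppose the Lasso solution has zero loss at some
$\lambda>0$. If $e_j<0$, then $w_j>w'_j$, and monotonicity of the subgradient
gives $g_j\ge g'_j$. This contradicts $2e_j=\lambda(g_j-g'_j)$. So $e\ge0$, and
$\one^\top e=0$ forces $e=0$. It follows that $g=g'$ and $w_j-w'_j=\delta$ for
every $j$. At least one of $w_j,w'_j$ is nonzero, so $g_j=\pm1$. Since
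$\lambda d^\top g=d^\top\rho=0$, the partition instance is solvable.

\medskip\noindent\emph{Completeness.} Let $d^\top\sigma=0$ with $\sigma_1=1$, and
take $\lambda,s$ from Lemma~\ref{lem:sign}. Both $w=(s+\delta\one)/2$ and
$w'=(s-\delta\one)/2$ have sign vector $\sigma$. They give $e=0$ and
$\rho=\lambda\sigma$. Thus \eqref{eq:twin} holds with $g=g'=\sigma$, so $(w,w')$
is the Lasso solution, and its validation loss is zero.

\medskip\noindent\emph{Membership in NP.} For a general instance with columns
$X_1,\dots,X_p$, guess $\tau\in\{-1,0,1\}^p$. When $\tau_j\ne0$, require
$\tau_jw_j\ge0$ and $X_j^\top(y-Xw)=\lambda\tau_j$. When $\tau_j=0$, require
$w_j=0$ and $|X_j^\top(y-Xw)|\le\lambda$. Add $X_{\rm val}w=y_{\rm val}$ and
$\lambda_{\rm lo}\le\lambda\le\lambda_{\rm hi}$. This is a linear program in
$(w,\lambda)$. By \eqref{eq:kkt}, it is feasible for some $\tau$ exactly when
zero loss is attainable.
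\end{proof}

\end{document}
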